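# Economic lot-sizing with remanufacturing option at constant rates: Optimal policies and their cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** We study lot-sizing with remanufacturing in continuous time over an infinite horizon, when demand arrives at a constant rate and returns arrive at a smaller constant rate. Manufacturing and remanufacturing are instantaneous and have separate set-up costs, and holding costs are linear. These costs are positive and time invariant, and there is no backlogging or disposal. Since Schrady's work of 1967, this model has been optimised over restricted classes of cyclic plans. We determine the structure of an optimal plan among all plans, whichever holding cost is larger. A single threshold decides between manufacturing and remanufacturing, and the two kinds of set-up are interleaved as evenly as possible. As the remanufacturing set-up cost varies, the optimal share of remanufacturing set-ups takes every value in $(0,1)$. When the share is irrational, no cyclic plan is optimal. This happens for an uncountable set of costs of Hausdorff dimension zero. We also compute a best cycle with at most $N$ lots in time polynomial in $N$ and the input size. For each fixed instance, its excess cost is exponentially small in $N$.

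**Keywords** Lot-sizing; Remanufacturing; Optimal policy; Balanced sequences

## 1 Introduction

In the classical lot-sizing problem, set-up costs are traded against holding costs. If demand arrives at a constant rate, the optimal plan repeats one lot, the economic order quantity. With the remanufacturing option, demand can also be met from returned items, which wait in a separate inventory. There are then two kinds of lots, and the ratio of their natural sizes need not fit the return rate. A plan must choose how many lots of each kind to use, their order and their individual sizes. We ask what replaces the economic order quantity in this setting.

For a finite horizon with varying demands and returns, the problem with separate set-ups was studied in [15] and is NP-hard even for time invariant costs [10]. Arulselvan, Akartunalı and van den Heuvel [1] gave a polynomial algorithm for time invariant costs when returns are at least as costly to hold as serviceable items. Their key observation is that remanufacturing then empties the return inventory. The constant rate model goes back to Schrady [11], who considered cycles with one manufacturing lot and several equal remanufacturing lots. Cycles with a single lot of either kind were treated in [13,14]. Interleaved cycles with several equal lots of each kind were considered in [4], and unequal remanufacturing lots were shown to help in [9,12]. Feng and Viswanathan [6] gave a lower bound for all policies and a policy within 1.5% of it. To our knowledge, the structure of an optimal plan has remained unknown, as has the question of whether some cyclic plan is always optimal. We settle both questions.

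The paper is organized as follows. Section 2 describes the problem and uses the observation of [1] to bring both holding cost regimes into one form. Section 3 proves that a threshold policy is optimal (Theorem 1). Section 4 determines the order of the set-ups and shows when a cyclic plan is optimal (Theorems 2 and 3). It also gives the algorithm (Theorem 4).

Several general tools come from elsewhere. Evenly spread sequences are optimal in Hajek's admission problem [7] and in the Frenkel–Kontorova model [3], where a dependence on parameters like that of Theorem 3 is called a complete devil's staircase [2]. Optimality equations of the kind we use appear in [5], and the passage from a non-overlapping interval map to a rotation is classical [8]. Our problem does not come with the convexity or twist conditions assumed in [3,7]. The exchange arguments of Lemmas 6–8 and the contraction estimate of Lemma 10 take their place.

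## 2 Problem description

Demand arrives at rate 1 and returns arrive at rate $\alpha\in(0,1)$. Let $\beta:=1-\alpha$. Each manufacturing lot costs $f^m>0$ and each remanufacturing lot costs $f^r>0$. Serviceable and returned items cost $h^m>0$ and $h^r>0$ per unit of time.

A *plan* specifies lots and their execution times, with finitely many lots in each bounded interval. Let $X(t)$ and $Y(t)$ be the amounts manufactured and remanufactured in $[0,t]$. The return inventory $\alpha t-Y(t)$ and the serviceable inventory $X(t)+Y(t)-t$ must be nonnegative. We minimize the *average cost*, the upper limit as $T\to\infty$ of the cost in $[0,T]$ divided by $T$. Linear production costs would add the same constant to every plan of finite average cost, so we omit them. A plan is *cyclic* if its lots and inventories are periodic from some time on.

We use the constants
$$h:=\min\{h^m,h^r\},\qquad A:=h^m,\qquad B:=\begin{cases}h^m-h^r,&h^r\le h^m,\\ (h^r-h^m)/\alpha,&h^r>h^m,\end{cases}$$
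$$C:=\beta A+\alpha h,\qquad c:=B/(1+\alpha).$$
Note that $B+\beta c=2c$, $B-\beta c=2\alpha c$ and $\beta B+\alpha^2c=c$.

**Definition 1** Fix a number $\lambda$. There are two types of *step* from a *state* $p\ge0$.

1. $M(x)$, with $x\ge0$, leads to $p+\alpha x$ and costs $\beta f^m+Cx^2/2+(hp-\lambda)x$.
2. $R(y)$, with $0\le y\le p$, leads to $p-\beta y$ and costs $\beta f^r+\beta By^2/2$. It is *tight* if $y=p$.

A *path* is a sequence of consecutive steps, and $S$ denotes its total cost. A *cycle* is a finite path that returns to its first state and has a positive lot.

The cost of an $M$-step from $p$ to $P$ can also be written as
$$\beta f^m+\frac{\beta A(P-p)^2}{2\alpha^2}+\frac{h(P^2-p^2)}{2\alpha}-\frac{\lambda(P-p)}{\alpha}.\tag{1}$$

For a path from state 0, let $t_j$ be the total size of its first $j$ lots and $Y_j$ the remanufactured part. The state after these lots is $p_j=\alpha t_j-Y_j$. It is the return inventory that would be on hand at time $t_j$, when their output runs out. The *standard schedule* executes lot $j$ at time $t_{j-1}$, with one exception. If $h^r>h^m$, a remanufacturing lot is executed at time $Y_j/\alpha$, so that it empties the return inventory as in [1, Lemma 1].

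**Lemma 1** *The lots of any plan, in chronological order, form a path from 0. For a path of $k$ steps from 0, the standard schedule is feasible on $[0,t_k]$, and no feasible execution of these lots in this order is cheaper. Its cost $\Gamma$ on $[0,t_k]$ satisfies*
$$\beta(\Gamma-\lambda t_k)=S+\lambda p_k+\gamma p_k^2,\tag{2}$$
*where $\gamma$ depends only on $\alpha,h^m,h^r$.*

*Proof.* Let $\tau_j$ be the execution time of lot $j$. Avoiding shortages requires $\tau_j\le t_{j-1}$, and a remanufacturing lot also requires $\tau_j\ge Y_j/\alpha$. Together these give $y\le p_{j-1}$. The same conditions are sufficient for feasibility. The holding cost is linear in $\tau_j$, with coefficient $-h^mx$ for a manufacturing lot and $(h^r-h^m)y$ for a remanufacturing lot. Hence the standard schedule is cheapest.

Let $h^r\le h^m$. Integrating both inventories over $[t_{j-1},t_j]$ gives the holding costs
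$$\frac{Ax^2}{2}+\frac{h(p_j^2-p_{j-1}^2)}{2\alpha}\quad\text{for }M(x),\qquad \frac{By^2}{2}+\frac{h(p_{j-1}^2-p_j^2)}{2\beta}\quad\text{for }R(y).$$
If $h^r>h^m$, we charge $h^m$ on the total inventory, which does not depend on the remanufacturing times, and $h^r-h^m$ on the return inventory. The latter has integral $(\sum y^2+p_k^2)/(2\alpha)$. So the same expressions give the total cost, up to a multiple of $p_k^2$.

The sum of $p_{j-1}^2-p_j^2$ over the $R$-steps equals the sum of $p_j^2-p_{j-1}^2$ over the $M$-steps minus $p_k^2$. Also $\sum x=\beta t_k+p_k$. Substituting these identities and using (1) gives (2). $\square$

For a cycle, let $X$ be the amount it manufactures. We can reach the cycle from 0 by one $M$-step and then repeat it. By (2), this gives a cyclic plan of average cost $\lambda+S/X$. Conversely, every cyclic plan eventually repeats a cycle and costs at least this much.

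## 3 A threshold policy is optimal

### 3.1 The optimality equation

For a function $u$ on $[0,\infty)$, define
$$u_M(p):=\beta f^m+\min_{x\ge0}\{Cx^2/2+(hp-\lambda)x+u(p+\alpha x)\},$$
$$u_R(p):=\beta f^r+\min_{0\le y\le p}\{\beta By^2/2+u(p-\beta y)\}.$$
A tilde denotes subtraction of $cp^2/2$, so that $\tilde u(p)=u(p)-cp^2/2$. If $u$ is nondecreasing, allowing $y<0$ does not change $u_R$. The substitution $w=p-y$ then gives
$$\tilde u_R(p)=\beta f^r+\min_{w\ge0}\{\beta c(w^2-pw)+\tilde u(\alpha p+\beta w)\}.\tag{3}$$
We call $(\lambda,u)$ a *solution* if $u$ is continuous and nondecreasing, $u(0)=0$, $\tilde u$ is concave, and $u=\min\{u_M,u_R\}$.

**Lemma 2** *A solution exists. For every solution, the one-sided derivatives of $u$ at $p$ lie in $[0,\lambda/\alpha+cp]$.*

*Proof.* For a large constant $L$, let $\mathcal U$ be the set of nondecreasing $u$ with $u(0)=0$, $\tilde u$ concave, and $\tilde u(p)\le\min\{Lp,\ Lp/2+f^r\}$. This set is convex, and it is compact under locally uniform convergence. For $u\in\mathcal U$ choose
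$$\lambda=\min_{x>0}\ \bigl(\beta f^m+Cx^2/2+u(\alpha x)\bigr)/x,$$
so that $u_M(0)=0$. Taking $x=1$ shows that $\lambda\le\alpha L$ if $L$ is large. Put $\Phi u:=\min\{u_M,u_R\}$. We check that $\Phi u\in\mathcal U$.

Clearly $\Phi u(0)=0$ and $u_M$ is nondecreasing. So is $u_R$: from a smaller state $p'$, the lot $\min\{y,p'\}$ costs no more than $y$ and ends no higher. Both $\tilde u_M$ and $\tilde u_R$ are minima of concave functions of $p$, by direct expansion and by (3).

Let $x_0>0$ attain $u_M(0)$. Moving from $p\le\alpha x_0$ to $\alpha x_0$ and using (1) gives $u_M(p)\le\lambda p/\alpha$. By concavity, $\tilde u_M(p)\le\lambda p/\alpha\le Lp$ for all $p$. For $p\ge2f^r/L$, taking $w=0$ gives
$$\tilde u_R(p)\le\beta f^r+\alpha Lp/2+f^r\le Lp/2+f^r.$$
Thus $\Phi u\in\mathcal U$. For bounded $p$ all minimizers lie in fixed compact sets, so $\Phi$ is continuous. The Schauder–Tychonoff theorem gives a fixed point.

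Every solution has $u_M(0)=0$, since $u_R(0)>0$. The bound $\tilde u(p)\le\lambda p/\alpha$ therefore applies, and concavity gives the last claim. $\square$

Fix a solution. Every path from $p$ to $p'$ satisfies
$$S\ge u(p)-u(p').\tag{4}$$
A step is *optimal* if it attains equality, and a path is *optimal* if all its steps are. An infinite optimal path starts from every state, and limits of optimal steps are optimal.

Since $u$ is nondecreasing, an optimal step $M(x)$ has nonpositive cost. Hence
$$\beta f^m/\lambda\le x\le 2\lambda/C,\qquad p<\lambda/h.\tag{5}$$
An optimal $R$-step lowers $u$ by at least $\beta f^r$. It follows that on an optimal path the states are bounded, the lots are bounded and bounded away from zero, and runs of steps of one type have bounded length.

**Lemma 3** *The minimum average cost is $\lambda$. It is attained by the standard schedule of any infinite optimal path from 0.*

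*Proof.* On an optimal path, $S$ and the states are bounded, so (2) gives average cost $\lambda$.

Now take any plan of finite average cost. There are arbitrarily large times $T$ at which both inventories are below a fixed constant. Keep the $k$ lots executed by such a time and extend the horizon to $t_k\ge T$. This adds a bounded cost, and $p_k$ is bounded. By Lemma 1 and (4), the cost in $[0,T]$ is at least $\lambda T-O(1)$. $\square$

We call $\eta$ a *slope* at $p>0$ if $u'_+(p)\le\eta\le u'_-(p)$. Since $\tilde u$ is concave, this is equivalent to
$$u(z)\le u(p)+\eta(z-p)+c(z-p)^2/2\quad\text{for all }z\ge0.\tag{6}$$

**Lemma 4** *Along an infinite optimal path there are prices $\eta_k\in(0,\lambda/\alpha]$ such that $\eta_k$ is a slope at $p_k$ whenever $p_k>0$. If the step from $p_k$ is $M(x)$, then*
$$\alpha\eta_k=\lambda-hp_k-\beta Ax,\qquad \alpha\eta_{k+1}=\lambda-hp_k-Cx=\lambda-hp_{k+1}-\beta Ax,\tag{7}$$
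*and so $\eta_k=\eta_{k+1}+hx$. If it is $R(y)$, then*
$$\eta_k=\beta By+\alpha\eta_{k+1},\qquad By\le\eta_k\le\eta_{k+1},\tag{8}$$
*with equality throughout if the step is not tight. Moreover, $u$ is differentiable at every state after the first $M$-step.*

*Proof.* An optimal $x$ is an interior minimizer, so
$$\alpha u'_-(p_{k+1})\le\lambda-hp_k-Cx\le\alpha u'_+(p_{k+1}).$$
As $u'_+\le u'_-$, the function $u$ is differentiable at $p_{k+1}$. Using the same $x$ from states near $p_k$ shows that $hx+u'(p_{k+1})$ is a slope at $p_k$. We take it as $\eta_k$.

For an optimal $R(y)$, let $\eta$ be any slope at $p_{k+1}$. Decreasing $y$ shows $\eta\ge By$. If $y<p_k$, increasing $y$ shows $\eta\le By$. Varying the initial state with $p_k-y$ fixed shows that $\beta By+\alpha\eta$ is a slope at $p_k$. In particular, differentiability at $p_k$ implies differentiability at $p_{k+1}$.

We define the prices on each run of $R$-steps backwards by (8). The bounds $0<\eta_k\le\lambda/\alpha$ hold at the start of an $M$-step, and (8) preserves them. $\square$

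By (7), consecutive manufacturing lots are equal. By (8), $y=\min\{p_k,\eta_k/B\}$. If $B=0$, we read $\eta_k/B$ as $\infty$, since positivity of the prices forces every optimal $R$-step to be tight.

**Lemma 5** *Let $p<p'$, and take optimal steps of the same type from both states. The step from $p$ ends no higher than the step from $p'$. If the step from $p'$ is tight, so is the step from $p$.*

*Proof.* Suppose two $M$-steps end at $P>P'$. By (1), exchanging their end states lowers their total cost by $\beta A(P-P')(p'-p)/\alpha^2$, contrary to (4).

For $R$-steps with $B>0$, the expression minimized in (3) is strictly submodular in $(p,w)$, so the minimizers satisfy $w\le w'$. If $B=0$, then $w=w'=0$. The end state is $\alpha p+\beta w$, and tightness means $w=0$. $\square$

### 3.2 Characterization of an optimal solution

The function $u$ is not convex, so the existence of a threshold needs a direct argument. We first record what follows from exchanging two adjacent lots.

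**Lemma 6** *Consider two consecutive steps of an optimal path. Let $p$ be the state before them and $\eta$ the price after them.*

1. *If the steps are $M(x),R(p+\delta)$, then $0<\delta\le\alpha x$ and $\eta\ge Bp+hpx/\delta+\alpha c\delta$.*
2. *If the steps are $R(p),M(x)$, then $\eta\le Bp+hpx/\delta+c\delta$ for every $\delta\in(0,\alpha x]$.*

*Proof.* Let $r$ be the end state. In the first case, feasibility gives $\delta\le\alpha x$. If $\delta\le0$, the two steps can be reversed, which saves $\beta hx(p+\delta)>0$. So $\delta>0$. The alternative $R(p),M(x)$ ends at $r+\beta\delta$. By (4) and (6),
$$\beta hpx+\beta B(p\delta+\delta^2/2)\le u(r+\beta\delta)-u(r)\le\beta\delta\eta+c\beta^2\delta^2/2.$$
In the second case, the alternative $M(x),R(p+\delta)$ ends at $r-\beta\delta$. Hence
$$\beta hpx+\beta B(p\delta+\delta^2/2)\ge u(r)-u(r-\beta\delta)\ge\beta\delta\eta-c\beta^2\delta^2/2.$$
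Dividing by $\beta\delta$ gives both claims. $\square$

**Lemma 7** *Suppose two infinite optimal paths start at the same state $p$, one with an $M$-step and one with an $R$-step. Then their initial prices satisfy $\eta^M>\eta^R$.*

*Proof.* The first path begins with a run of equal steps $M(x)$. Let $\bar p\ge p$ be the state before the last of them, and let the next step be $R(\bar p+\delta)$. By Lemma 6, (7) and (8), the price at $\bar p$ is at least $hx+B\bar p+\alpha h\bar px/\delta+c\delta$. Prices decrease along the run, so
$$\eta^M\ge G:=hx+Bp+\alpha hpx/\delta+c\delta>(B+h)p.\tag{9}$$

The second path begins with $k\ge1$ steps of type $R$, followed by some $M(x')$. These $k$ lots are at most $p$. If one of them is not tight, the price before it is at most $Bp$. Going backwards, (8) preserves this bound, so $\eta^R\le Bp<\eta^M$. We may therefore assume that all $k$ steps are tight.

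Suppose $x'\le x$. Apply the second part of Lemma 6, with $\delta'=\delta x'/x\le\alpha x'$, to the last $R$-step and $M(x')$. The price before these two steps is at most
$$\beta Bp+\alpha\bigl(hx'+Bp+hpx/\delta+c\delta\bigr)<G.$$
Since $G>Bp$, the recursion (8) preserves this strict bound. Thus $\eta^R<G\le\eta^M$.

Suppose $x'>x$. The step $M(x')$ starts at $\alpha^kp$. By (7), the price there is less than $\eta^M+hp(1-\alpha^k)/\alpha$. Applying (8) $k$ times gives
$$\eta^R<cp(1-\alpha^{2k})+\alpha^k\eta^M+\alpha^{k-1}hp(1-\alpha^k)\le\alpha^k\eta^M+(1-\alpha^k)(B+h)p.$$
By (9), this is less than $\eta^M$. $\square$

**Theorem 1** *Let $\alpha\in(0,1)$ and $f^m,f^r,h^m,h^r>0$. There is a threshold $p^*>0$ such that all optimal steps from $p<p^*$ manufacture and all optimal steps from $p>p^*$ remanufacture. An optimal path from 0 never visits $p^*$, and after its first step its lots are*
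$$x=\frac{\lambda-hp-\alpha u'(p)}{\beta A}\quad\text{if }p<p^*,\qquad y=\min\Bigl\{p,\frac{u'(p)}{B}\Bigr\}\quad\text{if }p>p^*.$$
*The standard schedule of this path has minimum average cost among all plans.*

*Proof.* The continuous function $u_M-u_R$ is negative at 0. By (5), it is positive for $p\ge\lambda/h$. Let $p$ be any zero.

Suppose $M$-steps are optimal at states $z_j\downarrow p$. A subsequence converges to an optimal $M$-step at $p$. Slopes at $z_j$ converge to $u'_+(p)$, so by (7) the limit step has price $\eta^M=u'_+(p)$. This is the smallest slope at $p$, contrary to Lemma 7.

Suppose $R$-steps are optimal at states $z_j\uparrow p$. Their runs have bounded length. Along a subsequence, the steps up to and including the first $M$-step therefore converge to optimal steps from $p$. By (7) and (8), the limit has price $\eta^R=u'_-(p)$. This is the largest slope at $p$, again contrary to Lemma 7.

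So $u_M-u_R$ is negative just to the left of every zero and positive just to the right. It therefore has exactly one zero $p^*$. By Lemma 7, $u$ is not differentiable at $p^*$. The remaining claims follow from Lemmas 3 and 4. $\square$

The inequality $\delta>0$ in Lemma 6 also shows that the standard schedule executes the lots of an optimal path in their given order when $h^r>h^m$.

## 4 Optimal cycles and their computation

### 4.1 The order of the set-ups

An optimal path from $p^*$ begins with either $M,R$ or $R,M$. We compare the two outcomes.

**Lemma 8** *Let $p=p^*$. If $M(x),R(p+\delta)$ and $R(y),M(x')$ are optimal paths from $p$, ending at $r$ and $r'$ respectively, then $r\le r'$.*

*Proof.* Suppose that $r-r'=\alpha(x-x')-\beta(p+\delta-y)$ is positive. Since $\delta>0$ and $y\le p$, we have $x>x'$.

If $y<p$, the step $R(y)$ leaves the price unchanged. Lemma 7 and (7) then give
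$$\lambda-hp-\beta Ax>\lambda-h(p-\beta y)-\beta Ax'.$$
Hence $x'>x$, a contradiction.

Let $y=p$ and $\delta\ge\alpha x'$. Apply the first part of Lemma 6 to the first path, and its second part with parameter $\alpha x'$ to the second path. With (7) and (8) we obtain
$$\lambda-hp-Cx\ge\alpha(Bp+hp+c\delta),\qquad \lambda-\alpha hp-Cx'\le\alpha Bp+hp+\alpha^2cx'.$$
Thus $Cx\le\lambda-(1+\alpha)hp-\alpha Bp-\alpha c\delta\le Cx'$, a contradiction.

Finally, let $y=p$ and $\delta<\alpha x'$. Put $d:=(r-r')/\alpha=x-x'-\beta\delta/\alpha$. Replace $x$ by $x-d$ and $x'$ by $x'+d$. This is feasible because $\alpha(x-d)>\delta$, and it exchanges the two end states. The total cost changes by $Cd\,(d-x+x')-\beta hpd<0$, contrary to (4). $\square$

Let $p^-$ be the lowest end state of an optimal $R$-step from $p^*$, and let $p^+$ be the highest end state of an optimal $M$-step from $p^*$. Call a state *regular* if it lies in $[p^-,p^+]$ and $u$ is differentiable there.

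By Lemma 5 and Theorem 1, an optimal path stays at or below $p^+$ after its first $M$-step, and at or above $p^-$ after its first $R$-step. With Lemma 4, all states are therefore regular once both types have occurred. From a regular state $p$ the optimal step is unique, by (7) and (8), and it ends at a regular state $F(p)$. For regular $p\le p'$ we have
$$F(p)\le F(p')\ \text{ if both are on the same side of }p^*,\qquad F(p')\le F(p)\ \text{ if }p<p^*<p'.\tag{10}$$
The first statement is Lemma 5. For the second, compare $p'$ with $p^+$ and $p$ with $p^-$ by Lemma 5, and then apply Lemma 8.

For regular $p$, let $\nu_k(p)$ be the number of $R$-steps among the first $k$ optimal steps from $p$.

**Lemma 9** *For all regular $p,p'$ and all $k$, we have $|\nu_k(p)-\nu_k(p')|\le1$. There is a number $\sigma\in(0,1)$ with $|\nu_k(p)-k\sigma|\le1$ for all regular $p$ and all $k$. It does not depend on the chosen solution $u$.*

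*Proof.* Order the pairs $(i,p)$, with $i$ an integer and $p$ regular, lexicographically. By (10), the map
$$(i,p)\mapsto(i+\nu_1(p),F(p))\tag{11}$$
preserves this order. For $p\le p'$, apply it $k$ times to $(0,p)\le(0,p')\le(1,p)$. This gives $\nu_k(p)\le\nu_k(p')\le\nu_k(p)+1$.

The sequence $\max_p\nu_k(p)$ is subadditive, the sequence $\min_p\nu_k(p)$ is superadditive, and they differ by at most one. So they have a common growth rate $\sigma$, and $k\sigma$ lies between them. Runs have bounded length, so $0<\sigma<1$.

Let $\bar u$ be another solution. It has the same $\lambda$ by Lemma 3. Along a path that is optimal for $\bar u$, the cost $S$ is bounded. The slacks of its steps in (4) are therefore summable. A limit of its tails is optimal for both $u$ and $\bar u$, so the two values of $\sigma$ agree. $\square$

We call $\sigma$ the *optimal share* of remanufacturing set-ups. The first property in Lemma 9 says that the sequence of set-ups is *balanced*.

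We next show that the order of the set-ups determines the lot sizes. In Lemmas 10 and 13, $\theta$ and the implied constants depend on the data. They can be chosen uniformly when $f^r$ varies in a compact subset of $(0,\infty)$.

**Lemma 10** *There is a $\theta\in(0,1)$ with the following property. If the optimal paths from two regular states agree in type for their first $\ell$ steps, then their states satisfy*
$$|p_k-p'_k|=O(\theta^k+\theta^{\ell-k}),\qquad 0\le k\le\ell.$$

*Proof.* Prices lie in $(0,\lambda/\alpha]$. They fall by at least $h\beta f^m/\lambda$ at each $M$-step and do not change at an $R$-step that is not tight. Since runs have bounded length, there is an $\ell_0$ such that any $\ell_0$ consecutive steps include a tight one. Put $\theta:=\alpha^{1/\ell_0}$.

By (10) we may assume $p_k\le p'_k$ for $k\le\ell$. Define
$$e:=\lambda/h-p,\qquad e':=\lambda/h-p',\qquad \Omega:=\eta e'-\eta'e,\qquad D:=e/e'-1=(p'-p)/e'.$$
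Applying (5) and (7) to a step ending at $p^+$ shows that $e$ and $e'$ are bounded away from zero. We examine one step, marking the values after it by a subscript $+$.

*Both steps are of type $M$.* Here $\beta Ax=he-\alpha\eta$, $e_+=e-\alpha x$ and $\eta_+=\eta-hx$, and likewise with primes. Substitution gives
$$\Omega_+=\Omega,\qquad e_+e'-e'_+e=\alpha^2\Omega/(\beta A).$$

*Both are of type $R$, and the primed step is not tight.* Here $B>0$, $y'=\eta'/B$ and $\eta'_+=\eta'$, while $y\le\eta/B$ and $\eta_+\ge\eta$. Hence
$$\Omega_+\ge\eta(e'+\beta\eta'/B)-\eta'(e+\beta\eta/B)=\Omega,\qquad e_+e'-e'_+e\le\beta\Omega/B.$$

*The primed step is tight.* Then both are tight by Lemma 5, so $D_+\le\alpha D$. By (8),
$$\alpha\Omega_+=\Omega+\beta(\eta p'-\eta'p)+\beta B(p'e-pe').$$
If $\Omega\ge0$, then $\eta\ge\eta'$, and so $\Omega_+\ge\Omega/\alpha$.

Thus $\max\{\Omega,0\}$ never decreases, and it grows by a factor of at least $1/\alpha$ in every $\ell_0$ steps. It is bounded at step $\ell$, so it is $O(\theta^{\ell-k})$ at step $k$. Consequently $D_{k+1}\le D_k+O(\theta^{\ell-k})$ in the first two cases, and $D_{k+1}\le\alpha D_k$ in the third. Summing gives $D_k=O(\theta^k+\theta^{\ell-k})$. $\square$

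**Theorem 2** *A cyclic plan of minimum average cost exists if and only if $\sigma$ is rational. If $\sigma=n/q$ in lowest terms, there is exactly one optimal cycle, up to its starting point and repetition. It has $q$ distinct states $z_0<\dots<z_{q-1}$. The step from $z_i$ leads to $z_{(i+n)\bmod q}$, and it manufactures exactly when $i<q-n$.*

*Proof.* A cyclic plan of average cost $\lambda$ repeats a cycle with $S=0$, which is optimal by (4). All states of this cycle are regular, so its share of $R$-steps is $\sigma$. Hence $\sigma$ is rational.

Conversely, let $\sigma=n/q$ and let $p$ be regular. The pairs $(\nu_{jq}(p)-jn,\ F^{jq}(p))$, $j\ge0$, form a monotone sequence, because (11) preserves order. The first coordinate is bounded by Lemma 9, so it is eventually constant. The second coordinate therefore converges. A subsequence of the blocks of $q$ steps then converges to an optimal cycle, which yields an optimal cyclic plan.

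On any optimal cycle, the same sequence is monotone and periodic, hence constant. So the cycle repeats after $q$ steps, $n$ of which are of type $R$. Its $q$ states are distinct, because $n/q$ is in lowest terms. By Theorem 1, the $M$-steps start at the $q-n$ lowest states. By (10),
$$F(z_{q-n})<\dots<F(z_{q-1})<F(z_0)<\dots<F(z_{q-n-1}),$$
which is the stated permutation. Thus any two optimal cycles have the same sequence of types from their lowest states. Lemma 10, with $\ell=2k$ and $k$ a large multiple of $q$, shows that they coincide. $\square$

### 4.2 Dependence on the set-up cost

We now show that both cases of Theorem 2 occur. Fix $\alpha,h^m,h^r$ and $f^m$. Write $\lambda(f)$ and $\sigma(f)$ for the optimal cost and share when $f^r=f$. Clearly $\lambda(f)$ is nondecreasing.

Consider a cycle $Z$ with $q$ steps, of which a share $s$ are of type $R$. Let
$$Q:=\sum_{M\text{-steps}}(Cx^2/2+hpx)+\sum_{R\text{-steps}}\beta By^2/2,\qquad H(Z):=4\beta qQ/X^2.$$
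Its average cost is $\bigl(\beta q((1-s)f^m+sf)+Q\bigr)/X$. Multiplying all states and lots by a positive number gives another cycle with the same value of $H$. At the best scale, the square of the average cost is
$$\bigl((1-s)f^m+sf\bigr)H(Z).\tag{12}$$

**Lemma 11** *The function $\sigma(f)$ is continuous. It tends to 1 as $f\to0$ and to 0 as $f\to\infty$.*

*Proof.* Let $f_j\to f>0$ and $\sigma(f_j)\to s$. By Lemma 2, a subsequence of the corresponding solutions converges locally uniformly to a solution for $f$. Along a further subsequence, optimal paths from regular states converge to an optimal path. For each $k$, the number of $R$-steps among its first $k$ steps is within one of $ks$. So $s=\sigma(f)$.

Let $f\to0$. By (5) and (7), the price $\eta$ of an optimal $M$-step at $p^*$ is bounded away from zero. Applying (4) and (6) to $R(y)$ gives $y\eta\le f+cy^2$ for all $0\le y\le p^*$. For small $f$ this fails at $y=\sqrt f$, so $p^*<\sqrt f$. An optimal $M$-step ends at or above $\alpha\beta f^m/\lambda$, and an $R$-step multiplies the state by at least $\alpha$. The number of $R$-steps after each $M$-step therefore tends to infinity.

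Let $f\to\infty$. By (12), $\lambda=O(\sqrt f)$. By (6) and Lemma 4, an optimal $R(y)$ satisfies
$$\beta f+\beta By^2/2\le\beta y\lambda/\alpha+c\beta^2y^2/2.$$
Since $\beta c\le B$, we get $y\ge\alpha f/\lambda\to\infty$. On the other hand, an optimal $M(x)$ has $x\le2\sqrt{f^m/A}$, since otherwise splitting it in half is cheaper by (1). The difference $\alpha\sum x-\beta\sum y$ is bounded along each optimal path, so $\sigma\to0$. $\square$

In particular, each rational $s\in(0,1)$ is the optimal share for some $f$. By (12), the optimal cycle for that $f$ minimizes $H$ among all cycles with share $s$. Denote this minimum by $H(s)$, and put
$$\Lambda_s(f):=\bigl((1-s)f^m+sf\bigr)H(s).$$

**Lemma 12** *We have $\lambda(f)^2\le\Lambda_s(f)$, with equality if and only if $\sigma(f)=s$. The function $\sigma(f)$ is nonincreasing.*

*Proof.* The first claim follows from (12) and Theorem 2. Suppose $\sigma$ increases somewhere. By continuity there are $f<f'$ with rational shares $s<s'$. The ratio $\Lambda_s/\Lambda_{s'}$ is then below one at $f$ and above one at $f'$. But this ratio is decreasing when $s<s'$. $\square$

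**Lemma 13** *If $n,q$ are positive integers and $d:=|q\sigma(f)-n|>0$ is sufficiently small, then*
$$\Lambda_{n/q}(f)-\lambda(f)^2=O(\theta^{1/(2d)}).$$

*Proof.* Take the optimal path from a regular state. By Lemma 9, the counts $\nu_q(p_k)$ take two consecutive values and have mean $q\sigma$. Hence the positions $k$ with $\nu_q(p_k)\ne n$ have density $d$. So there are at least $1/d-1$ consecutive positions with count $n$.

Equal counts at $k$ and $k+1$ mean that the steps from $p_k$ and $p_{k+q}$ have the same type. Thus the path and its shift by $q$ agree in type for at least $1/d-2$ steps. Choose $k$ within a bounded distance of the middle of this stretch so that the step into $p_{k+q}$ is of type $M$. Lemma 10 gives $|p_{k+q}-p_k|=O(\theta^{1/(2d)})$.

For small $d$, (5) allows us to adjust that last lot so that the $q$ steps from $p_k$ form a cycle. As $u$ is Lipschitz on bounded sets, this cycle has $S=O(\theta^{1/(2d)})$. Its manufactured amount $X$ is bounded away from zero, and its average cost is $\lambda+S/X$. $\square$

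**Theorem 3** *Fix $\alpha\in(0,1)$ and $f^m,h^m,h^r>0$. The optimal share $\sigma(f)$ is a continuous nonincreasing map from $(0,\infty)$ onto $(0,1)$. Each rational value is taken on an interval of positive length, and each irrational value at exactly one point. The set of $f$ for which no cyclic plan is optimal is uncountable and has Hausdorff dimension zero.*

*Proof.* The first claim follows from Lemmas 11 and 12. With Theorem 2, it also gives uncountability.

*Rational values.* Let $\sigma(f)=n/q$. We first show that the solution for $f$ is unique. Let $u$ and $\bar u$ be two solutions. The optimal cycle is characterized by $S=0$, so it is the same for both, and $u-\bar u$ equals a constant on it. By (4), $u-\bar u$ is nonincreasing along a path that is optimal for $u$. By the proof of Theorem 2, such a path accumulates at the cycle. So $u-\bar u$ is everywhere at least that constant. The symmetric argument gives the reverse inequality, and $u(0)=\bar u(0)$ gives $u=\bar u$.

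Suppose that $n/q$ is taken only at $f$. For $f_j\uparrow f$, the optimal paths have share above $n/q$. Each contains infinitely many blocks of $q$ steps with at least $n+1$ steps of type $R$. Take one such block for each $j$, together with a bounded number of preceding steps that include both types. A limit of these paths is optimal for $u$. It gives a regular state $p$ with $\nu_q(p)\ge n+1$. In the same way, $f_j\downarrow f$ gives a regular state $p'$ with $\nu_q(p')\le n-1$. This contradicts Lemma 9.

*Irrational values.* Restrict $f$ to a compact subinterval of $(0,\infty)$, and let $\sigma(f)$ be irrational. Let $s,s'$ be consecutive convergents of its continued fraction, where $s'$ has a large denominator $q$. Lemma 13 applies to both with $d<1/q$, so
$$\bigl|\log\bigl(\Lambda_s(f)/\Lambda_{s'}(f)\bigr)\bigr|=O(\theta^{q/2}).$$
The derivative of this logarithm with respect to $f$ is
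$$\frac{f^m(s-s')}{((1-s)f^m+sf)((1-s')f^m+s'f)},$$
and $|s-s'|\ge q^{-2}$. Hence $f$ lies in an interval of length $O(q^2\theta^{q/2})$ determined by $s$ and $s'$. There are at most $q^3$ such pairs for each $q$, and every $f$ with irrational share is covered for infinitely many $q$. Since $\sum_q q^3(q^2\theta^{q/2})^\epsilon<\infty$ for every $\epsilon>0$, these $f$ form a set of Hausdorff dimension zero. This set contains no interval, so each irrational value is taken only once. $\square$

In particular, every pair of coprime lot numbers is the unique optimal choice on some interval of set-up costs. No bound on the number of lots of either kind is valid for all instances.

### 4.3 Computing the cycles

**Theorem 4** *For rational data and $N\ge2$, a cheapest cyclic plan with at most $N$ lots per period can be computed in time polynomial in $N$ and the input size, apart from a final scaling by a square root. It is optimal among all plans if $\sigma$ is rational with denominator at most $N$. In every case its cost is $\lambda+O(\theta^{N/2})$, where $\theta<1$ and the implied constant depend on the instance.*

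*Proof.* By Lemma 1 and (12), it suffices to compute $H(s)$ and a cycle attaining it for each $s=n/q$ in lowest terms with $q\le N$. We then choose the $s$ with the smallest $\Lambda_s(f^r)$.

Take the states $z_0,\dots,z_{q-1}$ as variables, with the steps prescribed by Theorem 2. The lots and $X$ are linear in these variables, and $Q$ is a quadratic form. The constraints $x\ge0$ and $0\le y\le p$ are linear. Over all scalings of a cycle $Z$, the minimum of $Q-X$ is $-\beta q/H(Z)$. So the minimum of $Q-X$ under the constraints is $-\beta q/H(s)$. It is attained by a scaled copy of the optimal cycle for any $f$ with $\sigma(f)=s$.

By Lemma 5, the tight steps of this cycle are its $j$ lowest $R$-steps, for some $0\le j\le n$. All other constraints hold strictly. The cycle is therefore a stationary point of $Q-X$ on the subspace defined by these $j$ equations.

For each $j$, stationarity and feasibility form a system of linear equations and inequalities, which we solve by linear programming. All stationary points of a quadratic function on a subspace have the same value. Hence the best of the at most $n+1$ points found is a minimizer.

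The optimality claim follows from Lemma 12. By Dirichlet's approximation theorem, some $q\le N$ and $n$ satisfy $|q\sigma-n|\le1/N$. Lemmas 12 and 13 then give the error bound. $\square$

As an example, let $\alpha=1/2$ and let all four costs equal 1. Then $B=0$, so the best cycle of each share has only tight $R$-steps. With one manufacturing lot and $n$ remanufacturing lots, the best squared cost is $(n+1)2^n/(2^n-1)$. With $m$ manufacturing lots and one remanufacturing lot, it is $(m+1)(3m+1)/(2m)$. Both are at least 4. The cycle
$$3\xrightarrow{M(14)}10\xrightarrow{R(10)}5\xrightarrow{M(14)}12\xrightarrow{R(12)}6\xrightarrow{R(6)}3$$
has $Q=308$ and $X=28$. After scaling, its squared cost is $55/14<4$. It is therefore cheaper than every cycle with a single lot of one kind.

## 5 Conclusion and open problems

We determined the structure of optimal plans for lot-sizing with remanufacturing at constant rates, with instantaneous production and without backlogging or disposal. A threshold policy is optimal, and its set-ups eventually form a balanced sequence. For almost every remanufacturing set-up cost there is a unique optimal cycle. For uncountably many others, no cyclic plan is optimal.

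Several questions remain. The constants in Theorem 4 depend on the instance, and we have not shown that the optimal cost can be approximated within $\varepsilon$ in time polynomial in both the input size and $\log(1/\varepsilon)$. We do not know whether rational data can have an irrational optimal share. It is also open whether the threshold structure persists with disposal, with finite production rates, or in the discrete periods of [1].
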